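# The Limits of Learning to Detect an Odd Hidden Markov Arm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among $K\ge3$ independent rested arms, one has a different stationary output law from the others. Karthik and Sundaresan showed that, for fully observed finite ergodic Markov chains with unknown laws, this odd arm can be found with arbitrarily small error probability. We determine how much of this survives when the arms are irreducible hidden Markov processes on a finite alphabet, with at most $m\ge2$ hidden states, unknown parameters and no bound on the mixing time. Among policies that stop almost surely in every configuration, the best worst-case probability of success is $\Theta(1/K+1/m^2)$ for stationary arms. For arbitrary initial distributions, it is $\Theta(1/K)+e^{-\Theta(m)}$. When $m=2$, both quantities tend to $1-1/e$ as $K\to\infty$. If policies may sample forever, a configuration can be identified at every prescribed error level if and only if the orders of its two output laws add up to more than $m$.

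## I. Introduction

Consider $K$ arms, each producing a sequence of letters. All but one follow the same law. A learner who knows neither law selects one arm at a time and sees its next letter, while the other arms stay frozen. The learner must eventually stop and name the odd arm.

Karthik and Sundaresan [1] solved this problem for arms whose letters form a Markov chain. We ask how far their conclusions extend when the letters are driven by a Markov chain that the learner cannot see.

### A. Prior Works on Odd Arm Identification

Unknown iid laws were treated by Vaidhiyan and Sundaresan [2] and by Prabhu et al. [3]. For rested Markov arms, the policy of [1] stops almost surely, errs with probability at most $\epsilon$ in every configuration, and takes expected time of order $\log(1/\epsilon)$ with a nearly optimal constant. Later work covers restless arms with a trembling hand [4] and composite tests for a single Markov chain [5]. In all these works, sampling a process reveals its state.

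### B. Prior Works on Testing with Hidden States

Kiefer and Sistla [6] and Darwin and Kiefer [7] study tests between two specified hidden Markov models. Citron et al. [8] study the search for a hidden Markov anomaly. Abraham et al. [9] obtain estimation rates for two hidden states under a spectral gap assumption.

The closest works to ours are Ryabko's. In [10], he shows that no procedure consistently decides whether two B-processes have the same law. In [11], he characterises testable hypotheses through the ergodic components of their limit points. We borrow two ideas from this line of work: choosing successive time scales to defeat a given procedure, and passing to non-ergodic limits of the model.

To our knowledge, no earlier work quantifies the best attainable probability of success in terms of the number of hidden states.

### C. Motivation for Hidden States

Remark 1 of [1] points out that the existence of policies with uniformly small error is itself something to be proved. For observed chains, two arms with the same law must behave alike whenever they visit the same state. With hidden states, two such arms can behave differently for an arbitrarily long time.

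Each of these false appearances needs hidden states to sustain it, so a bound on their number should still be worth something. Our aim is to find out how much.

### D. Contributions

1. For stationary arms, the best worst-case success probability of a policy that stops almost surely lies between $\max\{1/K,1/(2m^2)\}$ and $1/K+24/m^2$. This determines it up to an absolute constant for all $K$ and $m$.
2. For arbitrary initial distributions, it lies between $\max\{1/K,8^{-m}\}$ and $1/K+(1-1/e)^{\lfloor m/2\rfloor}$. The initial distribution has no effect on the result of [1], but here it changes a polynomial law into an exponential one.
3. For $m=2$, the minimax error probability tends to exactly $1/e$ as $K\to\infty$, in both settings.
4. For policies that need not stop, we characterise the configurations at which the $O(\log(1/\epsilon))$ stopping time of [1] remains attainable.

### E. Organisation

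Section II fixes notation. Section III states the lower bounds on the error, and Section IV describes the policies. Section V combines them, and Section VI returns to the example of [1]. The proofs are in Section VII, and Section VIII concludes.

## II. Notations and Preliminaries

Fix $K\ge3$, $m\ge2$ and a finite alphabet $\mathcal S$ with at least two letters. Write $[m]=\{1,\dots,m\}$ and $N=K-1$.

A *model* is a triple $\theta=(\nu,T,B)$. Its hidden chain $(Z_t)_{t\ge0}$ on $[m]$ has initial distribution $\nu$ and transition matrix $T$. Given this chain, the letters $X_t$ are independent with laws $B(\cdot|Z_t)$. Successive selections of an arm reveal its letters $X_0,X_1,\dots$, and different arms are independent.

The model is *irreducible* if $T$ is. Its *stationary output law* is then the law of $(X_t)$ when the hidden chain starts from its stationary distribution. The *order* $\operatorname{ord}(P)$ is the least number of hidden states of an irreducible model with stationary output law $P$. A state can be split into copies without changing the output, so models with fewer than $m$ states are included.

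A *configuration* is $C=(h,\theta_1,\theta_2)$, where $\theta_1,\theta_2$ are irreducible and have stationary output laws $P_1\ne P_2$. Arm $h$ follows $\theta_1$ and the others follow $\theta_2$. Let $\mathcal C_m$ be the set of all configurations, and let $\mathcal C_m^{\rm st}$ be the subset in which both models start from their stationary distributions.

A policy may be randomised and may depend on $K$, $m$ and $\mathcal S$. It stops after $\tau$ selections and declares an arm $I$. Define
$$
S(K,m)=\sup_\pi\ \inf_{C\in\mathcal C_m}\mathbb P_C(I=h),
$$
where the supremum is over policies that stop almost surely under every $C\in\mathcal C_m$. Define $S_{\rm st}(K,m)$ in the same way from $\mathcal C_m^{\rm st}$. Since a policy can guess uniformly,
$$
1/K\le S(K,m)\le S_{\rm st}(K,m). \tag{1}
$$
The corresponding quantity for the model of [1] equals $1$.

A policy, which need not stop, is *$\epsilon$-correct* on a class if $\mathbb P_C(\tau<\infty,\ I\ne h)\le\epsilon$ for every $C$ in that class.

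We use three standard facts.

**(F1)** For an irreducible model and any initial distribution, the frequency of a fixed word among $n$ letters deviates from its stationary probability by a fixed amount with probability exponentially small in $n$ [13, Sec. 3.1]. The empirical distribution of the hidden states has mean square error $O(1/n)$.

**(F2)** Stationary output laws of order at most $m$ that agree on words of length $2m$ are equal [14]. Indeed, their difference on a word $w$ has the form $uM_w\mathbf 1$, where $M_w$ is a product of $2m\times2m$ matrices, one for each letter. The span of $\{M_w\mathbf 1:|w|\le r\}$ stops growing by $r=2m-1$.

**(F3)** The event $\{\tau\le t,\ I=a\}$ depends only on the policy's randomness and the first $t$ letters of each arm. Its probability is therefore continuous in the model parameters.

## III. The Lower Bounds

We state the first two lower bounds on the error as upper bounds on success.

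**Proposition 1.** *For all $K\ge3$ and $m\ge2$,*
$$
S_{\rm st}(K,m)\le\frac1K+\frac{24}{m^2},\qquad S_{\rm st}(K,2)\le1-\Big(1-\frac1K\Big)^K .
$$

The proof gives all $K$ arms the same model and forces the policy to stop anyway. Its declaration is then no better than a guess. We first make the hidden states distinguishable one at a time, and then connect them one at a time. The first procedure forces a stop if the smallest of the $K$ initial states is held by a single arm. The second does the same for the largest. Escaping requires two ties, each with probability of order $1/m$.

**Proposition 2.** *For all $K\ge3$ and $m\ge2$,*
$$
S(K,m)\le\frac1K+\Big(1-\frac1e\Big)^{\lfloor m/2\rfloor}.
$$

Without stationarity, each pair of hidden states provides an independent chance to force a stop.

*Remark 1.* The configurations that witness Propositions 1 and 2 have strictly positive transition and emission matrices. As in [1], all their arms share one initial distribution.

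**Proposition 3.** *Let $C\in\mathcal C_m$ satisfy $\operatorname{ord}(P_1)+\operatorname{ord}(P_2)\le m$. There is a constant $A_C$ such that every policy that is $\epsilon$-correct on $\mathcal C_m^{\rm st}$ has $\mathbb P_C(\tau<\infty)\le A_C\,\epsilon$. For stationary $C$, one may take $A_C=eK$.*

## IV. Achievability

### A. Word Frequencies at Regular Sample Sizes

For a word length $\ell$, let $F^n$ be the probability vector
$$
F^n(w)=\frac1n\,\#\{0\le t<n:\ X_t\cdots X_{t+\ell-1}=w\},\qquad w\in\mathcal S^\ell .
$$
Distances between vectors are in the $\ell^1$ norm $\|\cdot\|$.

For $\rho>1$, call $n$ *$\rho$-regular* for $T$ if $n\ge\rho$ and no eigenvalue $\xi$ of $T$ satisfies
$$
\frac1{\rho n}<|1-\xi|<\frac\rho n .
$$
Let $k(n)\in[m]$ be the number of eigenvalues, with multiplicity, such that $|1-\xi|\le1/n$.

At a regular sample size, the chain behaves as if it had $k(n)$ closed classes. This is the usual picture of metastability [12]. We need it uniformly over all models.

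**Lemma 1.** *For every $\ell$ and $\delta\in(0,1/2)$, there is $\rho(\ell,\delta)>1$, depending otherwise only on $m$ and $\mathcal S$, such that the following hold for all $(T,B)$ and all $\rho\ge\rho(\ell,\delta)$.*

*(A) Suppose $n$ is $\rho$-regular and $\nu T=\nu$. Put $v(z)=\mathbb E[F^n|Z_0=z]$. Then, for every $t\le n$,*
$$
\mathbb P(\|F^n-v(Z_0)\|>\delta)\le\delta,\qquad \mathbb P(\|v(Z_t)-v(Z_0)\|>\delta)\le\delta .
$$

*(B) Suppose $n$ and $n'\ge\rho n$ are $\rho$-regular, and put $k=k(n)$, $k'=k(n')$. There are lists of vectors $(v_1,\dots,v_k)$ and $(v'_1,\dots,v'_{k'})$ with these properties.*

1. *From every initial state, $F^n$ is within $\delta$ of some $v_c$ with probability at least $1-\delta$. For each $c$, there is an initial state from which $F^n$ is within $\delta$ of $v_c$ with probability at least $1-\delta$. The same holds for $F^{n'}$ and the second list.*
2. *All but at most $2(k-k')$ entries of the first list occur in the second.*
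3. *If $k=k'$, the lists coincide. From every initial state, $F^n$ and $F^{n'}$ are then within $\delta$ of a common entry with probability at least $1-\delta$.*

### B. The Policies $\pi_{\rm st}(\zeta)$ and $\pi(\zeta)$

Fix $\zeta\in(0,1/2)$. Both policies work in stages $j=1,2,\dots$. Stage $j$ has a word length $\ell_j$, a mesh $\gamma_j$ that is a power of $1/2$, a tolerance $\delta_j$ and a sample size $n_j$. Put $d_j=|\mathcal S|^{\ell_j}$. Starting from $n_0=\rho_0=1$, choose
$$
\rho_j=\max\{\rho_{j-1},\rho(\ell_j,\delta_j)\},\qquad n_j\ge\max\{\rho_j\rho_{j-1}n_{j-1},\ j\ell_j(d_j/\gamma_j)^2\}. \tag{2}
$$

Before sampling, draw $V$ uniformly from $[0,1]$, and mark each stage *active* independently with probability $\zeta/m$. In stage $j$:

1. Sample until every arm has produced $n_j+\ell_j$ letters.
2. For each arm, compute $F_j=F^{n_j}$ with word length $\ell_j$. Its *label* is the vector $\big(\lfloor(F_j(w)-V)/\gamma_j\rfloor\big)_w$.
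3. If the stage is active and $K-1$ arms share a label that the remaining arm does not have, stop and declare the remaining arm.

The two policies differ only in their parameters.

*Policy $\pi_{\rm st}(\zeta)$.* Put $\beta_0=\zeta/(Km)$, $\beta_{i+1}=\beta_i^2/2$ and $\omega=\beta_m/7$. Take
$$
\ell_1=2m,\qquad \ell_{j+1}=n_j+\ell_j,\qquad d_j\gamma_j\le\omega2^{-j},\qquad \delta_j=\frac{\omega2^{-j}\gamma_j}{2md_j}.
$$

*Policy $\pi(\zeta)$.* Take
$$
\ell_j=2m,\qquad\gamma_j=2^{-j},\qquad\delta_j=\frac{\zeta4^{-j}}{4md_j2^mK}.
$$

### C. Performance of the Policies

**Proposition 4.** *Both policies stop almost surely under every $C\in\mathcal C_m$.*

**Proposition 5.** *If $K>2m^2$ and $\zeta\le1/(16m^2)$, then $\pi_{\rm st}(\zeta)$ succeeds with probability at least $1/(2m^2)$ under every $C\in\mathcal C_m^{\rm st}$.*

The proof shows that the labels of a stationary arm at regular stages are essentially determined by its initial hidden state. This leaves at most $m$ label sequences. Each label also records how often earlier label sequences recur along the trajectory. As a result, two sequences that meet at a stage can be spliced to form a third. This closure property gives the exponent $2$.

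**Proposition 6.** *If $K>8^m$ and $\zeta\le8^{-m}$, then $\pi(\zeta)$ succeeds with probability at least $8^{-m}$ under every $C\in\mathcal C_m$. If $m=2$, then for every $K\ge3$ and $\zeta$ its success probability is at least*
$$
1-(1-1/N)^{N-1}-N2^{2-N}-3\zeta .
$$

Here a potential function shows that, with high probability, the regular stages divide the non-odd arms in at most $3m-5$ nontrivial ways.

### D. A Policy That Need Not Stop

For a pair $Q=(T,B)$, possibly reducible, let $q_Q(x)$ be the largest probability of the word $x$ over the $m$ initial states. Let $U$ be a mixture, with positive weights, of all finite-order Markov laws with positive rational transition probabilities and a uniform initial block.

Sample the arms in round robin. Call two arms *separated* once their words $x,y$ at the end of a round satisfy
$$
\frac{U(x)U(y)}{\max_Q q_Q(x)q_Q(y)}\ge\frac{K^2}{\epsilon}. \tag{3}
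$$
Stop when some arm has been separated from two others, and declare it. The ratio of a mixture to a maximised likelihood follows [1], [2]; see also the code-based tests of Kieffer [15].

**Proposition 7.** *For $\epsilon\in(0,1)$, this policy is $\epsilon$-correct on $\mathcal C_m$. If $\operatorname{ord}(P_1)+\operatorname{ord}(P_2)>m$, then $\mathbb E_C[\tau]\le A'_C(1+\log(1/\epsilon))$ for a constant $A'_C$.*

## V. The Main Results

**Theorem 1.** *Consider $K\ge3$ independent rested arms that follow unknown irreducible models with at most $m\ge2$ hidden states. For policies that stop almost surely in every configuration of the relevant class,*
$$
\max\Big\{\frac1K,\frac1{2m^2}\Big\}\le S_{\rm st}(K,m)\le\frac1K+\frac{24}{m^2},
$$
$$
\max\Big\{\frac1K,8^{-m}\Big\}\le S(K,m)\le\frac1K+\Big(1-\frac1e\Big)^{\lfloor m/2\rfloor}.
$$
*Moreover, $S(K,2)$ and $S_{\rm st}(K,2)$ both tend to $1-1/e$ as $K\to\infty$.*

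*Proof.* The upper bounds are Propositions 1 and 2. The lower bounds follow from (1) when $K\le2m^2$ or $K\le8^m$, respectively, and from Propositions 4–6 otherwise. For $m=2$, combine (1) with the second parts of Propositions 1 and 6, letting $\zeta\downarrow0$. ∎

In particular, without a bound on $m$, no policy that always stops beats guessing in the worst case, even for stationary arms.

**Theorem 2.** *Fix $C\in\mathcal C_m$, and consider policies that are $\epsilon$-correct on $\mathcal C_m$.*

1. *If $\operatorname{ord}(P_1)+\operatorname{ord}(P_2)>m$, a policy that does not depend on $C$ has $\mathbb E_C[\tau]=O(\log(1/\epsilon))$ as $\epsilon\downarrow0$.*
2. *Otherwise, every such policy has $\mathbb P_C(\tau<\infty)\le A_C\,\epsilon$.*

*Proof.* Combine Propositions 3 and 7. ∎

## VI. An Example

For a law of order $r$, the matrix of two-letter probabilities has rank at most $r$. Hence an irreducible Markov chain on $\mathcal S$ with an invertible transition matrix has order exactly $|\mathcal S|$.

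Suppose the true arms are chains of this kind, but the learner wants an error guarantee over all models with $m\ge|\mathcal S|$ hidden states. By Theorem 2, identification at every error level is possible exactly when $m\le2|\mathcal S|-1$. Allowing one hidden bit alongside the observed state is already too much.

The simulations in [1] use $K=8$, a fair coin as the odd arm, and a binary chain with flip probability $0.9$ for the others. The orders are $1$ and $2$. With $m=2$, expected time $O(\log(1/\epsilon))$ suffices. With $m=3$ and stationary starts, every $\epsilon$-correct policy stops on these same arms with probability less than $22\epsilon$.

## VII. Proofs of the Main Results

### A. Proof of Proposition 1

Fix a policy that stops almost surely on $\mathcal C_m^{\rm st}$. For any model $\theta$, let $\mathbb P_\theta$ denote probability when all $K$ arms follow $\theta$. Fix a letter $x_0$. For $b\in[0,1)$, let $\alpha_b$ be the mixture of the uniform law on $\mathcal S$ with the point mass at $x_0$, with weight $b$ on the latter.

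**Lemma 2.** *Suppose $\theta=(\nu,T,B)$ has $B$ strictly positive and $\mathbb P_\theta(\tau=\infty)<u$. Then some $C\in\mathcal C_m$ has*
$$
\mathbb P_C(I=h)\le\frac1K+\Big(1-\frac1K\Big)u .
$$
*If $\nu$ is strictly positive and $\nu T=\nu$, then $C$ can be taken stationary.*

*Proof.* Choose $t$ with $\mathbb P_\theta(\tau\le t)>1-u$. Let $h$ be the arm least likely to be declared by time $t$. Then
$$
\mathbb P_\theta(\tau\le t,\ I\ne h)>(1-1/K)(1-u). \tag{4}
$$
Take a strictly positive probability vector $p$, with $p=\nu$ in the stationary case. For all arms, mix each row of $T$ with $p$, giving $p$ weight $\eta$. For arm $h$ alone, also mix each row of $B$ with the point mass at $x_0$, with weight $\eta$.

The resulting models are irreducible, and $x_0$ has strictly larger stationary probability on arm $h$. They therefore form a configuration, which is stationary in the stationary case. By (F3), inequality (4) persists for small $\eta$. ∎

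**Lemma 3.** *There is a strictly positive distribution $p$ on $[m]$ such that, among $K$ independent draws from $p$, the probability that both the minimum and the maximum are attained at least twice is at most $24/m^2$.*

*Proof.* For $K=3$, all three draws must be equal, so the uniform law gives $1/m^2$.

Let $K\ge4$, $L=\lceil m/2\rceil$ and $\phi(u)=(1-u)^{(K-2)/2}$. Cut $[0,1]$ at the points $\phi^{-1}(i/L)$, $0<i<L$, and at their reflections in $1/2$. This gives at most $2L-1\le m$ intervals. Subdivide to obtain exactly $m$, and let $p$ be their lengths, in order.

Generate the draws from $K$ uniform points. Let $u'<u$ be the two smallest, and let $1-v<1-v'$ be the two largest. Their joint density is
$$
K(K-1)(K-2)(K-3)(1-u-v)^{K-4}
$$
on $u+v\le1$, and $1-u-v\le(1-u)(1-v)$.

A tie at the minimum requires $\phi(u)$ and $\phi(u')$ to lie in a common interval $[i/L,(i+1)/L]$. Since $u'<u$,
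$$
(1-u)^{K-4}\le\frac{4\,|\phi'(u)\phi'(u')|}{(K-2)^2}.
$$
The integral of the right side over such pairs is $2/((K-2)^2L)$. The same holds for $(v',v)$. Hence the probability of two ties is at most
$$
\frac{4K(K-1)(K-3)}{(K-2)^3L^2}\le\frac6{L^2}\le\frac{24}{m^2}.\qquad∎
$$

Now fix a strictly positive $p$ and a number $\zeta>0$. All models below have initial distribution $p$, and state $z$ emits $\alpha_{b_z}$.

If $\mathcal E$ is an event concerning the initial states, then
$$
\mathbb P_\theta(\mathcal E,\ \tau=\infty)=\inf_t\mathbb P_\theta(\mathcal E,\ \tau>t)
$$
is upper semicontinuous in $\theta$. A strict upper bound on it therefore survives a sufficiently small change of $\theta$.

We construct $2m-2$ successive models and events. In each model, the policy stops almost surely on the new event. We choose each model close enough to its predecessor that the union $\mathcal U$ of the events introduced so far satisfies
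$$
\mathbb P_\theta(\mathcal U,\ \tau=\infty)<\zeta. \tag{5}
$$

*1) Distinguishing the states.* For $i=1,\dots,m-1$, let $T$ be the identity and
$$
b_1>\dots>b_i>0=b_{i+1}=\dots=b_m .
$$
The new parameter $b_i$ can be arbitrarily small. The new event is that exactly one arm starts in $\{1,\dots,i\}$. Given such initial states, that arm is iid with a law other than $\alpha_0$, and the others are iid with law $\alpha_0$. This is a stationary configuration, so the policy stops.

*2) Connecting the states.* Keep the final emissions. Let $H_i$ be the transition matrix that resamples states in $\{1,\dots,i\}$ from $p(\cdot\,|\{1,\dots,i\})$ and fixes the other states. Let $T_1$ be the identity, and put
$$
T_i=(1-\eta_i)T_{i-1}+\eta_iH_i,\qquad 2\le i\le m-1,
$$
where $\eta_i>0$ can be arbitrarily small. Each $T_i$ preserves $p$ and has $\{1,\dots,i\}$ as a closed irreducible class.

For $i=1,\dots,m-1$, the event attached to $T_i$ is that exactly one arm starts in a state $z>i$. Given such initial states, that arm is iid with law $\alpha_{b_z}$. The law of every other arm is absolutely continuous with respect to the stationary output law of the class. That law gives $x_0$ a larger probability than $\alpha_{b_z}$ does. The joint law is therefore absolutely continuous with respect to a stationary configuration, and the policy stops.

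At the end, $\mathcal U$ occurs unless both the smallest and the largest initial states are tied. Apply (5) and Lemmas 2 and 3, and let $\zeta\downarrow0$. This proves the first bound.

For $m=2$, take $p=(1/K,1-1/K)$ instead. Then $\mathbb P(\mathcal U)\ge(1-1/K)^{K-1}$, and Lemma 2 gives the second bound. ∎

### B. Proof of Proposition 2

Let $r=\lfloor m/2\rfloor$. Use the hidden states $(i,y)\in[r]\times\{0,1\}$, together with one unvisited state if $m$ is odd. State $(i,y)$ emits $\alpha_{y/2}$, and the extra state emits $\alpha_0$.

Give each arm independent Bernoulli$(1/K)$ marks $Y_1,\dots,Y_r$. The arm starts at $(1,Y_1)$. From level $i<r$, it moves to $(i+1,Y_{i+1})$ with probability $\eta_i$ and otherwise stays. Level $r$ is absorbing. This is a homogeneous Markov chain. Let $\mathcal E_i$ be the event that exactly one arm has $Y_i=1$.

In the $i$th model, $\eta_1,\dots,\eta_{i-1}$ are positive and the remaining rates are zero. Condition on marks in $\mathcal E_i$ and on the jump times, which are almost surely finite. The letters are then independent. All but finitely many have the laws prescribed by an iid configuration with odd law $\alpha_{1/2}$ and common law $\alpha_0$. Both laws have full support, so absolute continuity shows that the policy stops almost surely.

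The semicontinuity argument for (5) also applies to events concerning the marks. Choosing the rates successively gives
$$
\mathbb P_\theta\Big(\bigcup_{i\le r}\mathcal E_i,\ \tau=\infty\Big)<\zeta .
$$
The events $\mathcal E_i$ are independent, each with probability $(1-1/K)^{K-1}\ge1/e$. Thus $\mathbb P_\theta(\tau=\infty)<(1-1/e)^r+\zeta$. Apply Lemma 2 and let $\zeta\downarrow0$. ∎

### C. Proof of Proposition 3

First let $C$ be stationary. Realise $P_1$ and $P_2$ on two disjoint irreducible blocks with $m$ states in total. Let $\nu$ mix their stationary distributions with weights $w=1/N$ and $1-w$.

Mixing each row of the block-diagonal transition matrix with $\nu$, with weight $\eta$, gives a stationary irreducible model $\theta_\eta$. As $\eta\downarrow0$, its word probabilities converge to those of $wP_1+(1-w)P_2$. In particular, its output law differs from $P_2$ for small $\eta$.

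Choose $h'\ne h$. Give arm $h'$ the law $P_2$, and give all other arms the model $\theta_\eta$. In this configuration, $\{\tau\le t,\ I=h\}$ has probability at most $\epsilon$.

In the limit $\eta\downarrow0$, each arm other than $h'$ independently follows $P_1$ with probability $w$ and $P_2$ otherwise. This produces $C$ with probability $w(1-w)^{N-1}\ge1/(eN)$. Using (F3) and letting $t\to\infty$, we get
$$
\mathbb P_C(\tau<\infty,\ I=h)\le eN\epsilon .
$$
Adding the probability of a wrong declaration gives $\mathbb P_C(\tau<\infty)\le eK\epsilon$.

For general $C$, the law of each arm is at most $1/\mu_{\min}$ times its stationary law, where $\mu_{\min}$ is the least stationary probability of a hidden state in either model. So $A_C=eK\mu_{\min}^{-K}$ suffices. ∎

### D. Proof of Lemma 1

Suppose there are counterexamples with $\rho\to\infty$. We pass to subsequences so that $k,k'$ are constant and the deterministic vectors and matrices below converge. Write
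$$
G_t=\frac1t\sum_{s<t}T^s,\qquad a_0=\lceil n\rho^{-2/3}\rceil,\qquad a=\lceil n\rho^{-1/3}\rceil .
$$
Then $a_0/a\to0$ and $a/n\to0$.

*1) The limiting projection.* The eigenvalues of $G_t$ are $g_t(\xi)=t^{-1}\sum_{s<t}\xi^s$, and
$$
|g_t(\xi)-1|\le t|1-\xi|,\qquad |g_t(\xi)|\le\frac2{t|1-\xi|}.
$$
By regularity, for each $t\in\{a_0,a,n,2n\}$, exactly $k$ of these tend to $1$ and the others tend to $0$.

The eigenvalue $1$ of a stochastic matrix is semisimple. Hence $\Gamma=(\lim G_{a_0})^m$ is a stochastic projection of rank $k$. In the maximum row-sum norm,
$$
\|G_tG_s-G_t\|\le2s/t. \tag{6}
$$
So the limit $G$ of any of $G_a,G_n,G_{2n}$ satisfies $G\Gamma=\Gamma G=G$. It vanishes on the kernel of $\Gamma$, and it has a $k$-dimensional fixed space inside the range of $\Gamma$. Therefore $G=\Gamma$.

The matrix $\Gamma$ has $k$ closed irreducible classes $R_1,\dots,R_k$, with stationary distributions $\mu_1,\dots,\mu_k$. Since $\Gamma^2=\Gamma$, every row is a mixture of the $\mu_c$, and the rows indexed by $R_c$ equal $\mu_c$.

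*2) Occupation measures.* Let $O_n$ be the empirical distribution of $Z_0,\dots,Z_{n-1}$. For fixed $z$, the variables
$$
\frac1a\sum_{s<a}\mathbf 1\{Z_{t+s}=z\}-G_a(Z_t,z)
$$
are centred and bounded by $1$, and they are uncorrelated at lags of at least $a$. Their average over $t<n$ has variance at most $2a/n$. The average of the first terms differs from $O_n(z)$ by at most $a/n$. Hence $O_n-O_n\Gamma\to0$ in probability.

From a start in $R_c$, we have $\mathbb E O_n\to\mu_c$, so $O_n(R_c)\to1$ in probability. It follows that $O_n\to\mu_c$ in probability.

From any start $z$, the chain enters $\bigcup_cR_c$ before time $a$ with probability at least $G_a(z,\bigcup_cR_c)$, which tends to $1$. Let $c^*$ be the first class entered. The strong Markov property and $a/n\to0$ give $O_n-\mu_{c^*}\to0$ in probability.

*3) Word frequencies.* Let $f(z,w)$ be the probability of the word $w\in\mathcal S^\ell$ from state $z$. The variance argument above, with $\ell$ in place of $a$, gives $F^n-O_nf\to0$ in probability. Put $v_c=\mu_c\lim f$. Then $F^n-v_{c^*}\to0$ in probability.

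*4) Part (A).* The limit of $\nu$ is $\Gamma$-invariant, so it is supported on $\bigcup_cR_c$. Also, $v(z)\to v_c$ for $z\in R_c$. This gives the first estimate.

Since $G_{2n}\to\Gamma$, the chain spends all but a vanishing fraction of $[0,2n)$ in the class of $Z_0$. By stationarity, it spends all but a vanishing fraction of $[t,t+n)$ in the class of $Z_t$. These two classes therefore agree with probability tending to one. This gives the second estimate.

*5) Part (B).* Apply steps 1–3 to $n'$ as well, obtaining $\Gamma'$, $\mu'_c$ and $v'_c$. Property 1 follows.

By (6), $\Gamma'\Gamma=\Gamma\Gamma'=\Gamma'$. Thus each $\mu'_c$ is a mixture of $\mu_1,\dots,\mu_k$. The $\mu'_c$ have disjoint supports, so these mixtures use $k'$ disjoint nonempty subsets of $[k]$. At least $2k'-k$ of the subsets are singletons, which proves property 2.

If $k=k'$, then $\Gamma=\Gamma'$. The classes and $c^*$ are the same at both sample sizes, which proves property 3.

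All the conclusions hold far enough along the subsequence. This is a contradiction. ∎

### E. Proof of Proposition 4

Fix $C$ and run the stages without stopping. By (F1) and the variance bound in step 3 above, each arm's $F_j$ has expected distance $O(d_j\sqrt{\ell_j/n_j})$ from its stationary word distribution. By (2), this is $O(\gamma_j/\sqrt j)$.

Over the choice of $V$, two vectors at distance $x$ receive different labels with probability at most $x/\gamma_j$. So the non-odd arms share a label with probability tending to one.

Vectors with the same label are within $d_j\gamma_j\to0$ of each other. By (F2), the odd arm therefore has a different label with probability tending to one. The active stages are independent of the labels and almost surely infinite in number, so the policy stops almost surely. ∎

### F. Proof of Proposition 5

We begin with observations that apply to both policies. Consider a non-odd arm with transition matrix $T$, and call stage $j$ *regular* if $n_j$ is $\rho_j$-regular for $T$.

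By (2), the intervals $(n_j/\rho_j,n_j\rho_j)$ are disjoint. Each eigenvalue therefore makes at most one stage irregular, and the eigenvalue $1$ makes none irregular. So at most $m-1$ stages are irregular, and
$$
\mathbb P(\text{some irregular stage is active})\le\zeta. \tag{7}
$$

Call a stage *critical* if $N-1$ of the $N$ non-odd arms share a label that the remaining one does not have. A wrong declaration can occur only at a critical stage.

Call a vector *$\delta$-clear for mesh $\gamma$* if all its coordinates are farther than $\delta$ from $V+\gamma\mathbb Z$. Every vector within $\delta$ of it then has the same label. A fixed vector with $d$ coordinates fails to be $\delta$-clear with probability at most $2d\delta/\gamma$.

**Lemma 4.** *Let $J_1,\dots,J_N$, with $N\ge2$, be iid random subsets of a finite set. Suppose that at most $D$ different sets arise as unions of their possible values. With probability at least $D^{-1-1/\lfloor N/2\rfloor}$, no element belongs to exactly one $J_i$.*

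*Proof.* Put $r=\lfloor N/2\rfloor$. It suffices that $J_1\cup\dots\cup J_r$ equals $J_{r+1}\cup\dots\cup J_{2r}$ and, if $N$ is odd, contains $J_N$.

Let $p_E$ be the probability that the first union equals $E$. Then $p_E\le\mathbb P(J_1\subseteq E)^r$. The required probability is therefore at least $\sum_Ep_E^{2+1/r}$, which is at least $D^{-1-1/r}$ by convexity. ∎

If two sequences $\sigma,\sigma'$ agree at index $j$, their *splice* at $j$ follows $\sigma$ before $j$ and $\sigma'$ from $j$ onwards.

**Lemma 5.** *Let $\Sigma$ be a set of at most $m$ sequences that is closed under splicing. Draw $N\ge2m^2$ sequences independently from a distribution on $\Sigma$. With probability at least $3/(4m^2)$, no index is critical for these $N$ sequences.*

*Proof.* Each index partitions $\Sigma$ according to the value taken there. It suffices to keep one index for each partition that occurs, so we may assume there are finitely many indices. Deleting indices preserves closure under splicing.

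Suppose that at some index exactly $N-1$ draws share a value of probability at most $1/2$. Then some nonempty proper subset of $\Sigma$, of probability at most $1/2$, contains exactly $N-1$ draws. The probability of this is at most
$$
(2^m-2)N2^{-N}\le\frac1{4m^2}. \tag{8}
$$

Now keep only the indices that have a *majority value*, meaning a value of probability greater than $1/2$, and number them consecutively. Let $J(\sigma)$ be the set of indices where $\sigma$ differs from the majority value. Outside the event in (8), a critical index belongs to $J(\sigma)$ for exactly one draw.

For any two consecutive indices, some sequence takes both majority values. Repeated splicing gives $\sigma^*\in\Sigma$ with $J(\sigma^*)=\emptyset$.

Call a maximal run of consecutive indices in some $J(\sigma)$ an *excursion*. Consider a family of excursions with at least one index between any two. Follow $\sigma^*$, switch to the corresponding sequence at the index just before each excursion, and switch back at the index just after it. At either end of the index set, the switch is omitted. Every switch is a splice at a majority value. Hence the union of the family is $J(\sigma)$ for some $\sigma\in\Sigma$.

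Now take any union of sets $J(\sigma)$. Write it as the union of a minimal family of excursions $E_1,E_2,\dots$, ordered from left to right. There is an index between $E_i$ and $E_{i+2}$, since otherwise $E_{i+1}$ would be redundant. Applying the preceding paragraph separately to the odd-numbered and even-numbered excursions, we see that the union equals $J(\sigma)\cup J(\sigma')$ for two members of $\Sigma$.

There are at most $m$ sets $J(\sigma)$, and one of them is empty. So the number of unions is at most
$$
D=1+\binom m2\le\frac{m^2}2 .
$$
Since $\lfloor N/2\rfloor\ge D$, Lemma 4 gives a probability of at least $1/(2D)\ge1/m^2$. Subtracting (8) completes the proof. ∎

We now analyse $\pi_{\rm st}(\zeta)$. Let $\mu$ be the stationary distribution of $T$.

*1) Labels are determined by the initial state.* Put $v_j(z)=\mathbb E[F_j|Z_0=z]$, and let $\lambda_j(z)$ be its stage-$j$ label. With probability at least $1-\omega$, every $v_j(z)$ is $\delta_j$-clear for mesh $\gamma_j$. Fix such a $V$.

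From here on, only regular stages are considered. Since $\sum_j\delta_j\le\omega$, Lemma 1(A) gives, for one non-odd arm,
$$
\mathbb P\big(\text{its label is }\lambda_j(Z_0)\text{ at every }j\big)\ge1-\omega, \tag{9}
$$
$$
\mathbb P\big(\lambda_i(Z_t)=\lambda_i(Z_0)\text{ for every }i\ge j\big)\ge1-\omega\qquad(t\le n_j). \tag{10}
$$

Call $\sigma(z)=(\lambda_j(z))_j$ the *itinerary* of $z$. For any sequence $\sigma$, put $M(\sigma)=\mu\{z:\sigma(z)=\sigma\}$.

*2) Itineraries can be spliced.* We claim that if $\lambda_j(y)=\lambda_j(z)$, then the splice $\sigma$ of $\sigma(y)$ and $\sigma(z)$ at $j$ satisfies
$$
M(\sigma)\ge M(\sigma(y))\,M(\sigma(z))-7\omega. \tag{11}
$$

Let $Y$ be the set of states whose itineraries agree with $\sigma(y)$ before $j$. For any state $x$, let $W_x$ be the set of states whose itineraries agree with $\sigma(x)$ from $j$ onwards.

The labels before stage $j$ are functions of the first $\ell_j$ letters. Let $A\subseteq\mathcal S^{\ell_j}$ be the set of words for which these labels agree with $\sigma(y)$. Let $A_t$ be the event that the word starting at time $t$ lies in $A$.

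By (9) and stationarity, the events $A_t$ and $\{Z_t\in Y\}$ differ with probability at most $\omega$. Together with (10), this gives
$$
|\mu(Y\cap W_x)-\mathbb P(A_t,\ Z_0\in W_x)|\le2\omega\qquad(t<n_j).
$$
The average of the last probability over $t<n_j$ is $\sum_{u\in W_x}\mu(u)\,v_j(u)(A)$. For $u\in W_x$, the vectors $v_j(u)$ and $v_j(x)$ have the same label, so they are within $d_j\gamma_j\le\omega$. Hence
$$
|\mu(Y\cap W_x)-\mu(W_x)\,v_j(x)(A)|\le3\omega. \tag{12}
$$

Taking $x=y$ in (12) gives $v_j(y)(A)\ge M(\sigma(y))-3\omega$. Since $\lambda_j(y)=\lambda_j(z)$, it follows that $v_j(z)(A)\ge M(\sigma(y))-4\omega$. Now take $x=z$ in (12), and note that $\mu(Y\cap W_z)=M(\sigma)$ and $\mu(W_z)\ge M(\sigma(z))$. This proves (11).

*3) A closed family.* The sets $\Sigma_i=\{\sigma:M(\sigma)\ge\beta_i\}$, for $0\le i\le m$, are nonempty and increasing, and each has at most $m$ members. So $\Sigma_i=\Sigma_{i+1}$ for some $i<m$.

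By (11), a splice of two members of $\Sigma_i$ has mass at least $\beta_i^2-\beta_m\ge\beta_{i+1}$. Thus $\Sigma_i$ is closed under splicing.

By (9), the label sequence of a non-odd arm lies outside $\Sigma_i$ with probability at most $\omega+m\beta_0\le2\zeta/K$. Conditional on all $N$ sequences lying in $\Sigma_i$, they are iid, and Lemma 5 applies. Accounting also for (7) and the choice of $V$, the success probability is at least
$$
\frac3{4m^2}-4\zeta\ge\frac1{2m^2}.\qquad∎
$$

### G. Proof of Proposition 6

For each regular stage $j$, let $j'\le j+m$ be the next regular stage. Apply Lemma 1(B) to $n_j$ and $n_{j'}$ with tolerance $\delta_j$. With probability at least $1-\zeta$, for every such $j$, all entries of both lists are $\delta_j$-clear for mesh $2^{-j-m}$. They are then also clear for the meshes of stages $j$ and $j'$. Fix such a $V$.

Let $\Lambda_j$ be the set of stage-$j$ labels that have probability greater than $1/2$ from some initial state. By property 1, $\Lambda_j$ is the set of stage-$j$ labels of the first list, and $\Lambda_{j'}$ is the set of stage-$j'$ labels of the second. In particular, $1\le|\Lambda_j|\le k_j$, where $k_j=k(n_j)$.

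The grids are nested, so vectors with different labels at stage $j$ also have different labels at stage $j'$. Property 2 therefore gives
$$
|\Lambda_{j'}|\ge|\Lambda_j|-2(k_j-k_{j'}).
$$
Consequently, the integer $\Phi_j=|\Lambda_j|-3k_j$ satisfies
$$
\Phi_{j'}-\Phi_j\ge k_j-k_{j'}\ge0 .
$$

Divide the regular stages into runs on which $\Phi$ is constant. Within a run, both $k_j$ and $|\Lambda_j|$ are constant. For consecutive stages of a run, the two lists coincide. The two labellings partition this list in the same way, because one refines the other and they have equally many values.

Except with probability $2K\sum_j\delta_j\le\zeta$, every non-odd arm has $F_j$ within $\delta_j$ of an entry of the first list at each regular $j$, and satisfies property 3 whenever $k_j=k_{j'}$. On this event, the partition of the non-odd arms by their labels is constant throughout each run. A run with $|\Lambda_j|=1$ then has no critical stage.

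If $|\Lambda_j|\ge2$, then $2-3m\le\Phi_j\le-4$, so there are at most $3m-5$ such runs. Choose the first stage of each as its *reference stage*. These stages depend only on the model and on $V$. It remains to bound the probability that none of them is critical.

At one stage, the probability that $N-1$ non-odd arms share a label of probability at most $1/2$ is at most
$$
N\sum_{\lambda:\,p_\lambda\le1/2}p_\lambda^{N-1}\le N2^{2-N},
$$
where $p_\lambda$ denotes the probability of label $\lambda$.

For each non-odd arm, form the set of reference stages that have a majority label which the arm does not take. Apply Lemma 4 to these sets with $D=2^{3m-5}$. If $N\ge8^m$, then $\lfloor N/2\rfloor\ge3m-5$. Using (7), the success probability is at least
$$
2^{4-3m}-(3m-5)N2^{2-N}-3\zeta\ \ge\ (16-1-3)\,8^{-m}\ \ge\ 8^{-m}.
$$

If $m=2$, there is at most one reference stage. The probability that exactly one arm misses its majority label is at most
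$$
\max_wNw(1-w)^{N-1}=(1-1/N)^{N-1}.
$$
This gives the second assertion. ∎

### H. Proof of Proposition 7

*1) Error probability.* For two non-odd arms, the ratio in (3) is at most $U(x)U(y)$ divided by the true probability of $(x,y)$. This last ratio is a nonnegative supermartingale that starts at $1$. By Ville's inequality, the two arms are ever separated with probability at most $\epsilon/K^2$. A wrong declaration requires two non-odd arms to be separated, so the policy is $\epsilon$-correct.

*2) No single model fits both laws.* Suppose $\operatorname{ord}(P_1)+\operatorname{ord}(P_2)>m$, and fix $Q$. Its closed irreducible classes are disjoint. Hence one of $P_1,P_2$, say $P$, is not the stationary output law of any of them.

By (F2), the distribution of words of length $2m$ under $P$ is at positive distance from that of every class. Let $A_r$ be the set of words of length $r$ whose frequencies of length-$2m$ subwords are within half the least of these distances from those of $P$. Then $P(A_r)\to1$.

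Under $Q$, the time to enter a closed class has an exponential tail. With (F1), this gives $\sum_{x\in A_r}q_Q(x)\le e^{-cr}$ for some $c>0$ and all large $r$. Also $\sum_{x\in\mathcal S^r}q_Q(x)\le m$. The log-sum inequality yields
$$
\sum_{x\in\mathcal S^r}P(x)\log\frac{P(x)}{q_Q(x)}\ge P(A_r)\,cr-\log(2m).
$$
For the other law, the corresponding sum is at least $-\log m$.

Let $H$ be the sum of the entropy rates of $P_1$ and $P_2$. Their block entropies at length $r$ sum to at least $rH$. Therefore, for some large $r$ and small $\kappa>0$, the function
$$
g(x)=-\log\min\{1,q_Q(x)+\kappa\},\qquad x\in\mathcal S^r,
$$
satisfies
$$
\mathbb E_{P_1}g+\mathbb E_{P_2}g>rH. \tag{13}
$$

*3) Uniformity in the model.* For all $Q'$ in a neighbourhood of $Q$, we have $-\log q_{Q'}\ge g$ on $\mathcal S^r$. Moreover, $q_{Q'}(xy)\le q_{Q'}(x)q_{Q'}(y)$ and $q_{Q'}\le1$. Cut a word $x$ of length $n$ into blocks of length $r$, and average over the $r$ offsets. This gives
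$$
-\log q_{Q'}(x)\ge\frac1r\sum_{t=0}^{n-r}g(x_t\cdots x_{t+r-1}).
$$

Finitely many such neighbourhoods cover the compact set of pairs $(T,B)$. Let $x$ and $y$ be the first $n$ letters of the odd arm and of a non-odd arm. By (13) and (F1), there is $\eta>0$ such that
$$
-\log\max_Qq_Q(x)q_Q(y)\ge n(H+2\eta),
$$
except with probability exponentially small in $n$.

The components of $U$ approximate each entropy rate arbitrarily well in cross-entropy. So (F1) also gives
$$
-\log\big(U(x)U(y)\big)\le n(H+\eta),
$$
with an exponentially small exceptional probability.

Hence, for $n\ge\eta^{-1}\log(K^2/\epsilon)$, the probability of not stopping by round $n$ is at most $Ae^{-c'n}$, where $A,c'>0$ depend only on $C$. Summing over $n$ proves the proposition. ∎

## VIII. Summary

The guarantee of [1], that a policy can always stop and almost never err, fails as soon as two hidden states are allowed. For policies that always stop, the best worst-case success probability has order $1/K+1/m^2$ for stationary arms. With arbitrary starts, the dependence on $m$ becomes exponential. For policies that may sample forever, logarithmic stopping times remain attainable exactly when the two output laws cannot be placed side by side in one $m$-state model.

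We have not determined the leading constant in the stationary law or the base of the exponential. The stage lengths of $\pi_{\rm st}(\zeta)$ and $\pi(\zeta)$ come from a compactness argument, and we make no claim about the expected stopping times of these two policies.

## References

[1] P. N. Karthik and R. Sundaresan, "Learning to detect an odd Markov arm," arXiv:1904.11361.

[2] N. K. Vaidhiyan and R. Sundaresan, "Learning to detect an oddball target," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[3] G. R. Prabhu, S. Bhashyam, A. Gopalan and R. Sundaresan, "Sequential multi-hypothesis testing in multi-armed bandit problems: An approach for asymptotic optimality," arXiv:2007.12961.

[4] P. N. Karthik and R. Sundaresan, "Learning to detect an odd restless Markov arm with a trembling hand," arXiv:2105.03603.

[5] A. Sethi, K. S. Sagar, S. Agrawal, D. Basu and P. N. Karthik, "Asymptotically optimal sequential testing with Markovian data," arXiv:2602.17587.

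[6] S. Kiefer and A. P. Sistla, "Distinguishing hidden Markov chains," arXiv:1507.02314.

[7] O. Darwin and S. Kiefer, "On the sequential probability ratio test in hidden Markov models," arXiv:2207.14088.

[8] L. Citron, K. Cohen and Q. Zhao, "Searching for a hidden Markov anomaly over multiple processes," arXiv:2506.17108.

[9] K. Abraham, Z. Naulet and E. Gassiat, "Fundamental limits for learning hidden Markov model parameters," arXiv:2106.12936.

[10] D. Ryabko, "An impossibility result for process discrimination," arXiv:0809.1053.

[11] D. Ryabko, "A criterion for hypothesis testing for stationary processes," arXiv:0905.4937.

[12] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.

[13] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[14] A. Paz, *Introduction to Probabilistic Automata*. Academic Press, 1971.

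[15] J. C. Kieffer, "Strongly consistent code-based identification and order estimation for constrained finite-state model classes," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, pp. 893–902, 1993.
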